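# Maximin Pricing of Reusable Resources under Ambiguous Service Times: The Exact Limit and Sharp Rates of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A provider that rents out shared capacity often knows the distributions of demand and service time only up to ambiguity sets. Doan, Lei and Shen (2020) scale demand and capacity by a factor $\theta$ over a fixed horizon. Assuming linear demand bands, they place the limiting maximin revenue between the values of two deterministic programs. We determine this limit. We assume that the demand ambiguity set has a pointwise smallest member, and we allow any closed ambiguity set for service times. Policies may use the history, randomize, and close a product early. The limit is the value of a multistage robust fluid problem in which the service-time tail is disclosed one age at a time.

The maximin revenue differs from $\theta$ times this value by $O(\theta^{1/2})$ if the service-time set has a greatest element, by $O(\theta^{2/3})$ if it is a polytope, and by $O(\theta^{2/3}(\log\theta)^{1/3})$ if it is convex. Each order is attained by some instance, and for general closed sets the convergence can be arbitrarily slow. We also show that the earlier lower bound can be loose by a factor proportional to the horizon, and that the earlier upper bound can fail.

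**Keywords:** dynamic pricing; reusable resources; distributional ambiguity; adjustable robust optimization; convergence rates

## 1 Introduction

Deterministic approximation is a basic tool of revenue management. Gallego and van Ryzin (1994, 1997) show that replacing random demand by its mean gives an upper bound on revenue that simple policies attain asymptotically. In cloud computing and parking, capacity returns after a random service time. The approximation then depends on the tail of that time, which is seldom known exactly.

Most work on reusable resources takes the distributions as given. Levi and Radovanović (2010) and Besbes et al. (2019) analyze static policies in steady state, and Balseiro et al. (2023) improve on them with two prices. Lei and Jasin (2020) treat deterministic service times over a finite horizon. For general known service times and $k$ units, Feng et al. (2024) lose a fraction $O(\sqrt{\log k/k})$ of the fluid value. Aminian et al. (2026) obtain $O(1/\sqrt k)$ under stationary arrivals and announce the same order for non-homogeneous Poisson arrivals. Zhang and Cheung (2022) and Jia et al. (2024) learn unknown parameters, and compare their policies with a benchmark that knows the model.

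Doan et al. (2020), henceforth DLS, ask instead for the largest expected revenue $V_\theta$ that can be guaranteed over given ambiguity sets in a system of size $\theta$. For linear demand bands, their Theorem 1 states that
$$Z^{DD}\le\lim_{\theta\to\infty}V_\theta/\theta\le Z^D .$$
Here $Z^D$ is the value of a static robust program, and $Z^{DD}$ is its value when every service time is set to its maximum. The two bounds differ in general when service is random. To our knowledge, later work has not identified the limit.

We make two contributions. Both concern a fixed horizon and a demand ambiguity set with a smallest member, which is half of a standing assumption of DLS.

First, we prove that $V_\theta/\theta$ converges to the value $Z$ of a fluid problem in which sales adjust to the part of the service-time tail seen so far. No linearity, concavity or monotonicity of demand is needed.

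Second, we find the worst-case order of the error for four classes of service-time ambiguity sets.

| Service-time ambiguity set | Worst-case order of $\lvert V_\theta-\theta Z\rvert$ |
|---|---|
| Has a greatest element | $\theta^{1/2}$ |
| Polytope | $\theta^{2/3}$ |
| Closed and convex | $\theta^{2/3}(\log\theta)^{1/3}$ |
| Closed | $o(\theta)$, and no better |

The first row is the classical square-root order. The other rows arise because a maximin provider may have to pay for information. The order $\theta^{2/3}$ already occurs for the Kolmogorov–Wasserstein sets proposed by DLS.

Several ingredients are borrowed. The fluid problem is adjustable in the sense of Ben-Tal et al. (2004). Inexactly revealed data in such problems are studied by de Ruiter et al. (2017), and stability in the uncertainty set by Chan and Mar (2015). Sales quotas appear in Gallego and van Ryzin (1997) and DLS, and an initial test phase in Besbes and Zeevi (2009). Running a strategy against a nearby admissible trajectory resembles the control with a guide of Krasovskii and Subbotin (1988). Our lower bounds use the two-point method (Tsybakov 2009), and the exponent $2/3$ is familiar from partial monitoring (Cesa-Bianchi et al. 2006).

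Section 2 describes the model. Section 3 proves the limit and the rates, and Section 4 proves that the rates are sharp. Section 5 returns to the formulations of DLS, and Section 6 concludes.

## 2 Problem Description and Formulations

There are $n$ products, $T$ periods and $\theta C$ units of capacity, where $C>0$. A unit of product $i$ uses $c_i>0$ units of capacity. Let $\bar c=\sum_i c_i$.

Each period has $\theta$ sub-periods, with at most one arrival in each. In a sub-period of period $t$, a customer for product $i$ arrives with probability $r_i^t$, where $\sum_i r_i^t\le1$. Prices of product $i$ lie in a nonempty closed set $\mathcal P_i\subseteq[0,p^{\max}]$, and the customer accepts price $p$ with probability $a_i(p)$.

A unit sold in period $s$ holds its capacity in periods $s,\dots,s+\sigma-1$. The integer *holding time* $\sigma\ge1$ has tail $b_i(k)=\mathbb P(\sigma>k)$, so $b_i(0)=1$. All these random draws are independent.

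At the start of a period, the provider sees which units have been released and posts one price per product. Before each sub-period it may close any product by setting the null price, and it must close every product that does not fit. A policy $\pi$ may use the observed history and a random seed. Its expected revenue is denoted by $R_\theta^\pi(a,b)$, and
$$V_\theta=\sup_\pi\ \inf_{a\in\mathcal U^a,\ b\in\mathcal B}R_\theta^\pi(a,b).$$

**Assumption 1.** *The set $\mathcal B$ is nonempty and closed. There is $\underline a\in\mathcal U^a$ such that $\underline a_i(p)\le a_i(p)$ for all $a\in\mathcal U^a$, all $i$ and all $p\in\mathcal P_i$.*

Assumption 1 is in force throughout. Constants in $O(\cdot)$ may depend on the instance, but not on $\theta$, the policy, or the choice of $(a,b)$.

**Remark 1.** *The model relates to that of DLS as follows.*

*i) In DLS, a departure is seen one period late; see their (17). A service time with tail $\beta_i$ and maximum $\tau_i^{\max}$ therefore gives $b_i(k)=\beta_i(k-1)$ for $1\le k<\tau_i^{\max}$, and $b_i(k)=0$ afterwards. If departures are seen at once, then $b=\beta$. Our model covers both conventions.*

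*ii) DLS introduce policies as functions of past demand and actions, and then specialize to functions of the current state. We keep the full history. We allow early closing, as do their policy (15) and the proof of their Theorem 1.*

## 3 Deterministic Approximation with Adjustable Sales

Let $t_i$ be the first period $t$ in which $r_i^t\underline a_i(p)>0$ for some $p$, with $t_i=T+1$ if there is none. Sales of product $i$ in period $t_i$ carry information about $b_i(k)$ at the start of period $t_i+k$. We therefore define
$$I_t=\{(i,k):1\le k\le t-t_i\},\qquad I=I_T .$$
Note that $I_1$ is empty. Under $\underline a$, no product is sold before its $t_i$, and the policies we construct never sell it earlier. Hence we identify $b$ with its restriction to $I$. Let $\mathcal T\subseteq[0,1]^I$ be the set of arrays that are non-increasing in $k$, and let $\|\cdot\|$ be the maximum norm.

Scaled sales lie in $X=\{x\in[0,1]^{nT}:x_i^t=0\text{ for }t<t_i\}$. Their revenue and their load in period $t$ are
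$$G(x)=\sum_{t,i}g_i^t(x_i^t),\qquad L_t(x,b)=\sum_i\sum_{s=t_i}^t c_i\,x_i^s\,b_i(t-s),$$
where
$$g_i^t(u)=\sup_{p\in\mathcal P_i}\ p\min\{u,\ r_i^t\underline a_i(p)\}.$$
Each $g_i^t$ is non-decreasing and $p^{\max}$-Lipschitz. It is concave if, for example, there is a single price, or demand is affine and falls to zero over an interval of prices.

A *plan* on $\mathcal K\subseteq\mathcal T$ is a family of random vectors $x(b)\in X$, $b\in\mathcal K$, driven by one seed, such that $x^t(b)=x^t(b')$ whenever $b$ and $b'$ agree on $I_t$. It is *feasible* if $L_t(x(b),b)\le C$ for all $t$ and $b$. Define
$$Z(\mathcal K)=\sup_{\text{feasible plans}}\ \inf_{b\in\mathcal K}\ \mathbb E\,G(x(b)),\qquad Z=Z(\mathcal B).\tag{1}$$

It is convenient to move the constraints into the objective. With $\Lambda=p^{\max}/\min_i c_i$, let
$$F(x,b)=G(x)-\Lambda\sum_t\big(L_t(x,b)-C\big)^+ .$$
This function is $\Lambda T^2\bar c$-Lipschitz in $b$.

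**Lemma 1.** *For nonempty $\mathcal K\subseteq\mathcal T$, we have $Z(\mathcal K)=\sup\inf_{b\in\mathcal K}\mathbb E F(x(b),b)$, where the supremum is over all plans.*

*Proof.* Since $F=G$ on feasible plans, it suffices to turn any plan $x$ into a feasible plan $\tilde x$ with $G(\tilde x)\ge F(x,b)$.

Proceed in order of time. Let $\ell$ be the load in period $t$ caused by $\tilde x^1,\dots,\tilde x^{t-1}$. Tails are non-increasing, so $\ell\le C$. Set $\tilde x^t=\lambda x^t$, where $\lambda\in[0,1]$ is the largest number with $\ell+\lambda\sum_i c_ix_i^t\le C$. This uses only $b|_{I_t}$. Moreover,
$$\sum_i c_i(x_i^t-\tilde x_i^t)=\Big(\ell+\sum_i c_ix_i^t-C\Big)^+\le\big(L_t(x,b)-C\big)^+ .$$
The revenue lost in period $t$ is at most $\Lambda$ times this quantity. □

If every $g_i^t$ is concave, a plan can be replaced by its mean. Using the identity $\inf_y\sup_u f(u,y)=\sup_{u(\cdot)}\inf_y f(u(y),y)$, we then obtain the deterministic recursion
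$$Z=\sup_{x^1}\ \inf_{b|_{I_2}}\ \sup_{x^2}\ \cdots\ \inf_{b|_{I_T}}\ \sup_{x^T}\ F(x,b).\tag{2}$$
Each infimum ranges over restrictions of members of $\mathcal B$ that extend the values already chosen.

### 3.1 The Adjustable Value as an Upper Bound

**Proposition 1.** *We have $V_\theta\le\theta Z+O(\sqrt\theta)$. If every $g_i^t$ is concave, then $V_\theta\le\theta Z$.*

*Proof.* Fix a policy. Attach to each sub-period $j$ an arrival type and independent uniform variables $U_j,W_j$ on $[0,1)$. A customer for product $i$ accepts price $p$ if $U_j<\underline a_i(p)$, and her holding time exceeds $k$ if $W_j<b_i(k)$. This realizes all the systems $(\underline a,b)$, $b\in\mathcal B$, on one probability space.

By induction, the history up to the end of period $t$ depends on $b$ only through $b|_{I_t}$. Let $S_i^t$ be the number of sales of product $i$ in period $t$. Then $x(b)=(S_i^t/\theta)_{i,t}$ is a plan.

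Let $O_t\le\theta C$ be the occupancy at the end of period $t$. Writing $s(j)$ for the period of sub-period $j$, we have
$$O_t-\theta L_t(x(b),b)=\sum_{j:\,s(j)\le t}\sum_i c_i\,\mathbb I\{i\text{ sold in }j\}\Big(\mathbb I\{W_j<b_i(t-s(j))\}-b_i(t-s(j))\Big).$$
The sale in sub-period $j$ is determined before $W_j$ is used. The right side is thus a sum of at most $T\theta$ bounded martingale differences. Consequently,
$$\mathbb E\,L_t(x(b),b)\le C,\qquad\mathbb E\big(L_t(x(b),b)-C\big)^+=O(\theta^{-1/2}).\tag{3}$$

Now condition on the seed and the history at the start of period $t$. These fix the price $p$ of product $i$. The number $D$ of customers willing to pay $p$ is binomial with mean $\mu=\theta r_i^t\underline a_i(p)$. Since $S_i^t\le D$,
$$pS_i^t\le p\min\{S_i^t,\mu\}+p^{\max}(D-\mu)^+\le\theta g_i^t(S_i^t/\theta)+p^{\max}(D-\mu)^+ .$$
The last term has mean $O(\sqrt\theta)$. With (3), this gives $R_\theta^\pi(\underline a,b)\le\theta\,\mathbb EF(x(b),b)+O(\sqrt\theta)$. Taking the infimum over $b$ and applying Lemma 1 proves the first claim.

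For the second, let $u$ be the conditional mean of $S_i^t/\theta$. Then $u\le r_i^t\underline a_i(p)$, so the conditional expected revenue is $\theta pu\le\theta g_i^t(u)$. By Jensen's inequality, $R_\theta^\pi(\underline a,b)\le\theta G(\mathbb Ex(b))$. The plan $\mathbb Ex(b)$ is feasible by (3). □

### 3.2 Test-and-Quota Policies

We next implement a plan using an estimate of $b$. For each product, draw $m$ independent holding times, and let $\hat b_i(k)$ be the fraction that exceed $k$. Then $\hat b\in\mathcal T$ and $\mathbb E\|\hat b-b\|\le|I|/\sqrt m$.

**Proposition 2.** *Let $\theta$ be sufficiently large and let $m$ be an integer with $\sqrt\theta\le m\le\theta^{3/4}$. For every plan $x$ on $\mathcal T$ there is a policy $\pi$ such that*
$$R_\theta^\pi(a,b)\ge\theta\,\mathbb EF(x(\hat b),b)-O(m)\qquad\text{for all }a\in\mathcal U^a,\ b\in\mathcal T .$$
*Here $\hat b$ is independent of the seed of the plan. Neither the constant nor the threshold on $\theta$ depends on $m$ or on the plan.*

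*Proof.* We first describe the policy. It reserves $m\bar c$ units of capacity and keeps product $i$ closed before period $t_i$. The first $m$ sales of product $i$ in period $t_i$ are *test sales*. They use the reserve, and their holding times define $\hat b_i$. All other sales are *regular*. If a batch of test sales is incomplete at the end of its period, the policy closes all products for good.

Otherwise $\hat b|_{I_t}$ is known at the start of period $t$, and the policy takes the following steps for each product with $t_i\le t$.

1. Set the quota $Q_i^t=\lfloor\theta x_i^t(\hat b)\rfloor$.
2. Choose a price $p$ with $p\min\{Q_i^t,\theta r_i^t\underline a_i(p)\}\ge\theta g_i^t(Q_i^t/\theta)-1$.
3. If $t=t_i$ and $\theta r_i^t\underline a_i(p)<2m$, replace $p$ by a fixed price $p_i^\circ$ with $r_i^{t_i}\underline a_i(p_i^\circ)>0$.
4. After any test sales, keep the product open until $Q_i^t$ regular sales are made, or until one more would take the regular occupancy above $\theta C-m\bar c$.

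A replacement in step 3 occurs only if $\theta g_i^t(Q_i^t/\theta)\le2p^{\max}m+1$. In all cases, therefore, the posted price $p_i^t$ satisfies
$$p_i^t\min\{Q_i^t,\theta r_i^t\underline a_i(p_i^t)\}\ge\theta g_i^t(x_i^t(\hat b))-O(m).\tag{4}$$

For the analysis, draw the test holding times in advance, and condition on them and on the seed. Then $x=x(\hat b)$, the quotas and the prices are constants. Let $D_i^t$ count the customers for product $i$ in period $t$ who are willing to pay $p_i^t$. It is binomial with mean at least $\theta r_i^t\underline a_i(p_i^t)$.

For large $\theta$, step 3 ensures $\mathbb ED_i^{t_i}\ge2m$. By the Chernoff bound, some test batch is incomplete with probability at most $ne^{-m/4}$. At a cost of $p^{\max}T\theta ne^{-m/4}=O(1)$, we may analyze the version of the policy that continues with these quotas and prices regardless.

Call the first $Q_i^t$ willing customers after any test sales *candidates*. Their number is at least
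$$\min\{Q_i^t,\mathbb ED_i^t\}-m-(\mathbb ED_i^t-D_i^t)^+ .$$
By (4), serving all candidates would earn at least $\theta G(x)-O(m)$ in expectation.

Give every candidate an independent holding time, whether or not she is served. Let $\tilde O_t$ be the regular occupancy at the end of period $t$ if all candidates were served. The set of candidates does not depend on these holding times. Given that set, $\tilde O_t$ is a sum of at most $T\theta$ independent bounded terms, with mean at most $\theta L_t(x,b)$.

Occupancy does not fall within a period, so every regular sale goes to a candidate. If a candidate is turned away in period $t$, the regular occupancy at the end of that period exceeds $\theta C-(m+1)\bar c$. This occupancy, plus the total size of the candidates turned away in period $t$, is at most $\tilde O_t$. The expected revenue lost in period $t$ is therefore at most
$$\Lambda\,\mathbb E\big(\tilde O_t-\theta C+(m+1)\bar c\big)^+\le\Lambda\theta\big(L_t(x,b)-C\big)^++O(m).$$
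Summing over $t$ and removing the conditioning completes the proof. □

### 3.3 Asymptotic Analysis

A plan on $\mathcal B$ need not be continuous, and $\hat b$ need not lie in $\mathcal B$. We must correct the estimate without using coordinates that have not yet been seen. Call a map $\Pi$ *causal* if, for every $t$, $\Pi(y)|_{I_t}$ depends only on $y|_{I_t}$.

Let $\Pi:\mathcal T\to\mathcal K\subseteq\mathcal T$ be causal. Take a plan on $\mathcal K$ that is within $1/\theta$ of the supremum in Lemma 1. Its composition with $\Pi$ is a plan on $\mathcal T$. Proposition 2 and the Lipschitz continuity of $F$ in $b$ give
$$V_\theta\ge\theta Z(\mathcal K)-O\Big(m+\theta\sup_{b\in\mathcal B}\mathbb E\|\Pi(\hat b)-b\|\Big),\tag{5}$$
with a constant that does not depend on $\Pi$ or $\mathcal K$.

For a nonempty compact set or polyhedron $\mathcal K\subseteq\mathbb R^I$, define the *sequential projection* $\Pi_{\mathcal K}(y)$ one block at a time. At step $t$, consider the members of $\mathcal K$ that agree with the values already fixed on $I_{t-1}$. Among their restrictions to $I_t\setminus I_{t-1}$, take the one nearest to that of $y$, breaking ties lexicographically. This map is causal, takes values in $\mathcal K$, and fixes every point of $\mathcal K$.

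**Lemma 2.** *i) If $\mathcal K$ is a nonempty polyhedron, there is $H>0$ such that $\|\Pi_{\mathcal K}(y)-b\|\le H\|y-b\|$ for all $b\in\mathcal K$ and $y\in\mathbb R^I$.*

*ii) If $\mathcal B$ is convex, there is $H'$ with the following property. For every sufficiently small $\epsilon>0$, there is a causal map $\Pi$ into $\mathcal B$ such that $\|\Pi(y)-b\|\le H'\epsilon$ whenever $b\in\mathcal B$ and $\|y-b\|\le\epsilon$.*

*Proof.* i) We use the theorem of Hoffman (1952): the distance from a point to a nonempty set $\{z:Az\le d\}$ is at most a constant depending only on $A$, times the largest constraint violation at that point.

Let $e_t=\|(\Pi_{\mathcal K}(y)-b)|_{I_t}\|$, so that $e_1=0$. Hoffman's theorem gives a constant $h\ge1$, independent of $y$ and $b$, and a point $z\in\mathcal K$ that agrees with $\Pi_{\mathcal K}(y)$ on $I_{t-1}$ and satisfies $\|z-b\|\le he_{t-1}$. The block chosen at step $t$ is at least as close to $y$ as the corresponding block of $z$. Hence $e_t\le he_{t-1}+2\|y-b\|$, and the claim follows by induction.

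ii) Let $\mathcal A$ be the affine hull of $\mathcal B$, and let $H$ be its constant from part i). Choose $b^\circ\in\mathcal B$ and $\rho>0$ such that $\mathcal B$ contains every point of $\mathcal A$ within distance $\rho$ of $b^\circ$. For $\lambda=H\epsilon/\rho\le1$, define
$$\Psi(y)=(1-\lambda)\Pi_{\mathcal A}(y)+\lambda b^\circ,\qquad\Pi=\Pi_{\mathcal B}\circ\Psi .$$
Both maps are causal. If $b\in\mathcal B$ and $\|y-b\|\le\epsilon$, then
$$\Psi(y)=(1-\lambda)b+\lambda\Big[b^\circ+\tfrac{1-\lambda}{\lambda}\big(\Pi_{\mathcal A}(y)-b\big)\Big].$$
The bracketed point lies in $\mathcal A$ within distance $\rho$ of $b^\circ$. So $\Psi(y)\in\mathcal B$ and $\Pi(y)=\Psi(y)$. Finally, $\|\Psi(y)-b\|\le H\epsilon+\lambda$. □

For a general closed set we enlarge the set instead. Let $\mathcal B_\epsilon$ be the set of points of $\mathcal T$ within distance $\epsilon$ of $\mathcal B$.

**Lemma 3.** *$Z(\mathcal B_\epsilon)\to Z$ as $\epsilon\downarrow0$.*

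*Proof.* Clearly $Z(\mathcal B_\epsilon)\le Z$. Let $Z_N(\mathcal K)$ be the value in Lemma 1 when sales are restricted to multiples of $1/N$. Rounding down does not increase any load, so
$$Z(\mathcal K)-nTp^{\max}/N\le Z_N(\mathcal K)\le Z(\mathcal K).$$
It thus suffices to show that $Z_N(\mathcal B_\epsilon)\to Z_N(\mathcal B)$ for each fixed $N$.

Let $q_t$ range over the compact set of stochastic kernels from grid histories $(x^1,\dots,x^{t-1})$ to grid values $x^t$. Let $\Phi(q_1,\dots,q_T,b)$ be the resulting mean of $F(x,b)$. It is continuous in all its arguments. The conditional laws of a grid plan are kernels $q_t$ that depend only on $b|_{I_t}$. Conversely, any such kernels define a grid plan. As in (2),
$$Z_N(\mathcal K)=\sup_{q_1}\ \inf_{b|_{I_2\setminus I_1}}\ \sup_{q_2}\ \cdots\ \inf_{b|_{I_T\setminus I_{T-1}}}\ \sup_{q_T}\ \big[\Phi+\chi_{\mathcal K}(b)\big].$$
Here the infima range over unit cubes, and $\chi_{\mathcal K}$ equals $0$ on $\mathcal K$ and $+\infty$ elsewhere.

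The functions $\Phi+\chi_{\mathcal B_\epsilon}$ are lower semicontinuous and increase to $\Phi+\chi_{\mathcal B}$. A supremum preserves lower semicontinuity and commutes with increasing limits. So does an infimum of lower semicontinuous functions over a compact set, because nested nonempty compact sublevel sets have a common point. Applying these two facts from the inside out proves the claim. □

We can now state the main result.

**Theorem 1.** *Under Assumption 1, with $n$ and $T$ fixed,*
$$\lim_{\theta\to\infty}V_\theta/\theta=Z .$$
*Moreover:*

*(a) If $\mathcal B$ has a componentwise greatest element $\bar b$, then $|V_\theta-\theta Z|=O(\theta^{1/2})$, and*
$$Z=\max\{G(x):x\in X,\ L_t(x,\bar b)\le C\text{ for all }t\}.$$

*(b) If $\mathcal B$ is a polytope, then $|V_\theta-\theta Z|=O(\theta^{2/3})$.*

*(c) If $\mathcal B$ is convex, then $|V_\theta-\theta Z|=O(\theta^{2/3}(\log\theta)^{1/3})$.*

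*Test-and-quota policies attain the limit and each of these rates.*

*Proof.* Proposition 1 supplies all the upper bounds on $V_\theta$. We prove the lower bounds.

For the limit, apply (5) with $\mathcal K=\mathcal B_\epsilon$, $\Pi=\Pi_{\mathcal K}$ and $m=\lceil\theta^{2/3}\rceil$. If $\|\hat b-b\|\le\epsilon$, then $\Pi(\hat b)=\hat b$. Therefore
$$\mathbb E\|\Pi(\hat b)-b\|\le\mathbb E\|\hat b-b\|+\mathbb P(\|\hat b-b\|>\epsilon)\to0$$
uniformly over $b\in\mathcal B$. It follows that $\liminf V_\theta/\theta\ge Z(\mathcal B_\epsilon)$. Now let $\epsilon\downarrow0$ and use Lemma 3.

(a) Restricting a plan to $\bar b$ shows that $Z$ is at most the stated maximum. A maximizer is a constant plan that is feasible for every $b\le\bar b$, which gives equality. Apply Proposition 2 to this plan with $m=\lceil\sqrt\theta\rceil$.

(b) Apply (5) with $\mathcal K=\mathcal B$ and $\Pi=\Pi_{\mathcal B}$. By Lemma 2 i), the error is $O(m+\theta/\sqrt m)$. Take $m=\lceil\theta^{2/3}\rceil$.

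(c) Apply (5) with $\mathcal K=\mathcal B$ and the map of Lemma 2 ii) for $\epsilon=\sqrt{\log m/m}$. Hoeffding's inequality gives $\mathbb P(\|\hat b-b\|>\epsilon)\le2|I|/m^2$. The error is thus $O(m+\theta\sqrt{\log m/m})$. Take $m=\lceil\theta^{2/3}(\log\theta)^{1/3}\rceil$. □

## 4 Tightness of the Rates

None of the orders in Theorem 1 can be improved. The instances below have known demand and concave $g_i^t$. They follow the timing convention of DLS, and at most one product has an ambiguous service time.

### 4.1 A Family of Instances

Let $n=3$, $T=7$, $C=c_1=c_2=c_3=1$ and $\kappa=1/16$. Fix $j\in\{2,3\}$. All arrival probabilities not listed below are zero.

- **Product 1** arrives with probability 1 in periods 1 and 3. Its tail, written $b$, has $b(1)=1$ and $b(5)=0$, while $(b(2),b(3),b(4))$ is ambiguous. Its demand takes one of two forms.
  - In the *single-price* form, the price 1 is always accepted, and $g(x)=x$.
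  - In the *affine* form, $a_1(p)=1-p$ on $[0,1]$. Then $g(x)=x(1-x)$ for $x\le1/2$, and $g(x)=1/4$ for larger $x$.
- **Product 2** has the single price 1 and arrives with probability 1 in period $3+j$.
- **Product 3** has the single price 2. It arrives with probability 1 in period 2 and with probability $1-\kappa$ in period 7.

Products 2 and 3 are always accepted and have holding time 1. A sale in period 1 gives information about $b(2)$ in time for period 3, but it displaces a better sale in period 2. The net value of selling $x$ in period 3 is
$$f(x,b)=g(x)-xb(j)-2\big(xb(4)-\kappa\big)^+ .$$

We use two conditions.

**(A)** For each $b\in\mathcal B$ there is $x\in[0,1]$, depending only on $b(2)$, such that $xb(4)\le\kappa$ and $g(x)-xb(j)=\kappa$.

**(B$_\gamma$)** The tail $b$ has $b(2)\in[0.28,0.72]$, and with $x_b=\kappa/b(4)$,
$$f(x,b)\le\kappa-\gamma(x_b-x)^+-\tfrac14(x-x_b)^+\qquad\text{for all }x\in[0,1].$$

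**Lemma 4.** *Suppose that (A) holds, and that $b^0,b^1\in\mathcal B$ satisfy (B$_\gamma$) for some $0<\gamma\le1/16$. Let $d=x_{b^1}-x_{b^0}>0$ and $\delta=|b^1(2)-b^0(2)|>0$. Then*
$$\theta Z-V_\theta\ge\min\Big\{\frac{\theta\gamma d}{4},\ \frac{1}{10\,\delta^2}\log\frac1{8\gamma}\Big\}.$$

*Proof.* Take $x$ from (A). Consider the plan that sells $1$ in period 2, $x$ in period 3, $1-xb(j)$ in period $3+j$, and $1-\kappa$ in period 7. It is feasible and earns $5-\kappa$. Hence $Z\ge5-\kappa$.

Fix a policy. Let $S$ be the number of sales in period 1. Let $\mathcal H$ consist of the seed and the history at the start of period 3, including the releases seen then. Let $\theta\xi$ be the conditional mean of the sales in period 3 given $\mathcal H$. The law of $S$ does not depend on $b$. No release occurs within a period, so $\xi$ is the same function of $\mathcal H$ for every $b$.

Periods 1 and 2 together earn at most $S+2(\theta-S)$. Given $\mathcal H$, periods 3, $3+j$ and 7 earn in expectation at most
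$$\theta g(\xi),\qquad\theta\big(1-\xi b(j)\big),\qquad2\theta\min\{1-\kappa,\ 1-\xi b(4)\},$$
respectively. Let $\Delta$ be $\theta(5-\kappa)$ minus the smaller of the expected revenues under $b^0$ and $b^1$. Adding the bounds gives
$$\Delta\ge\mathbb ES+\theta\,\mathbb E_l\big[\kappa-f(\xi,b^l)\big],\qquad l=0,1,$$
where $\mathbb P_l$ is the law of $\mathcal H$ under $b^l$. Define the event $E=\{\xi\ge x_{b^0}+d/2\}$. By (B$_\gamma$),
$$\Delta\ge\mathbb ES,\qquad\Delta\ge\frac{\theta d}{8}\,\mathbb P_0(E),\qquad\Delta\ge\frac{\theta\gamma d}{2}\,\mathbb P_1(E^c).$$

Suppose that $\Delta<\theta\gamma d/4$. Then $\mathbb P_0(E)<2\gamma$ and $\mathbb P_1(E)>1/2$. The data-processing inequality gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\mathbb P_1(E)\log\frac1{\mathbb P_0(E)}-\log2\ge\frac12\log\frac1{8\gamma}.$$

The only observations in $\mathcal H$ whose law depends on $b$ are $S$ independent Bernoulli variables with mean $b(2)$. The divergence between Bernoulli laws with means $u$ and $v$ is at most $(u-v)^2/(v(1-v))$. By the chain rule,
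$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le5\delta^2\,\mathbb ES\le5\delta^2\Delta .$$
Combining the last two displays proves the lemma. □

### 4.2 Matching Lower Bounds

**Theorem 2.** *For each statement below there is an instance in which it holds for all sufficiently large $\theta$.*

*(a) $\mathcal B$ is a single point, and $\theta Z-V_\theta=\Omega(\theta^{1/2})$.*

*(b) $\mathcal B$ is a Kolmogorov–Wasserstein polytope as in (24)–(26) of DLS, and $\theta Z-V_\theta=\Omega(\theta^{2/3})$.*

*(c) $\mathcal B$ is convex, and $\theta Z-V_\theta=\Omega(\theta^{2/3}(\log\theta)^{1/3})$.*

*(d) $\mathcal B$ is a compact curve, and $\theta Z-V_\theta\ge\epsilon_\theta\theta$, where $\epsilon_\theta\to0$ is any positive sequence prescribed in advance.*

*Proof.* (a) Take $n=T=C=1$, $c_1=2$, $r_1^1=1/2$, and a single price 1 that is always accepted. Then $Z=1/2$. For $D$ binomial with parameters $\theta$ and $1/2$, we have $V_\theta\le\mathbb E\min\{D,\theta/2\}=\theta/2-\Omega(\sqrt\theta)$.

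In the other cases we use Section 4.1 and write $b=(b(2),b(3),b(4))$.

(b) Take the single-price form, $j=2$, and
$$\mathcal B=\{b:\ |b(2)-0.6|+|b(3)-0.45|+|b(4)-0.3|\le0.1\}.$$
By Remark 1, this is the DLS set with $\tau_1^{\max}=5$, nominal tail $(0.6,0.45,0.3,0.15,0)$, and both radii equal to $0.1$. Every member satisfies $b(4)\le1-b(2)$ and $b(2)\le0.7$. So (A) holds with $x=\kappa/(1-b(2))$.

For $0<y\le0.1$, let $b^1=(0.7,0.45,0.3)$ and $b^0=(0.7-y,0.45,0.3+y)$. Both have $b(j)+b(4)=1$, and hence
$$f(x,b)=\kappa-b(4)\,|x-x_b|.\tag{6}$$
Thus (B$_{1/16}$) holds. We have $\delta=y$ and $d=\kappa y/(0.3(0.3+y))\ge y/2$. Lemma 4 gives the lower bound $\min\{\theta y/128,\ \log2/(10y^2)\}$. Take $y=\theta^{-1/3}$.

(c) Take the affine form and $j=2$. The function $\phi(v)=1-v-\kappa/v$ is concave on $[1/4,1/3]$, and it decreases strictly from $1/2$ to $23/48$. Let
$$\mathcal B=\{(w,w,v):\ 1/4\le v\le1/3,\ \ 23/48\le w\le\phi(v)\}.$$
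This set is compact and convex.

Given $w$, put $\bar v=\phi^{-1}(w)$ and $x=\kappa/\bar v\le1/4$. Then $v\le\bar v$, so $xv\le\kappa$. Also $g(x)-xw=x(1-x-w)=x\bar v=\kappa$. This proves (A).

Now consider a boundary point, with $w=\phi(v)$. At $x_b=\kappa/v$, the concave function $g(x)-xw$ has value $\kappa$ and slope $v-x_b\in[v-1/4,\,v]$. Bounding it by its tangent gives
$$f(x,b)\le\kappa-(v-\tfrac14)(x_b-x)^+-v\,(x-x_b)^+ .$$
So (B$_\gamma$) holds at every boundary point with $v\ge1/4+\gamma$.

For $0<\eta\le\gamma\le1/24$, let $b^1$ and $b^0$ be the boundary points with $v_1=1/4+\gamma$ and $v_0=v_1+\eta$. Then $d=\kappa\eta/(v_0v_1)\ge\eta/2$. On $[v_1,v_0]$,
$$|\phi'(v)|=1-\frac1{16v^2}\le8\big(v-\tfrac14\big)\le16\gamma,$$
so $\delta\le16\gamma\eta$. Lemma 4 gives the lower bound
$$\min\Big\{\frac{\theta\gamma\eta}{8},\ \frac{\log(1/(8\gamma))}{2560\,(\gamma\eta)^2}\Big\}.$$
Take $\gamma=\theta^{-1/10}$ and $\eta=\theta^{-7/30}(\log\theta)^{1/3}$, which are admissible for large $\theta$. Then $\gamma\eta=(\log\theta/\theta)^{1/3}$, and both terms have order $\theta^{2/3}(\log\theta)^{1/3}$.

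(d) The sequence $y_\theta=1/\theta+128\sup_{l\ge\theta}\epsilon_l$ decreases strictly to zero. By linear interpolation, choose a continuous, strictly increasing $\psi:[0,0.1]\to[0,0.02]$ with $\psi(0)=0$ and $\psi(y_\theta)=1/\theta$ for all large $\theta$. Take the single-price form, $j=3$, and
$$\mathcal B=\{(0.7+\psi(y),\ 0.7-y,\ 0.3+y):\ 0\le y\le0.1\}.$$
Here $b(2)$ determines $b(4)$, so (A) holds with $x=\kappa/b(4)$. Every member satisfies (6), and hence (B$_{1/16}$).

Let $b^1$ and $b^0$ correspond to $y=0$ and $y=y_\theta$. Then $d\ge y_\theta/2$ and $\delta=1/\theta$. Lemma 4 gives the lower bound $\min\{\theta y_\theta/128,\ \theta^2\log2/10\}$, which is at least $\epsilon_\theta\theta$ for large $\theta$. □

**Remark 2.** *The logarithm in (c) comes from the curvature of the set. Near the tip $v=1/4$, selling too much costs polynomially more than selling too little. The provider must therefore keep a margin of order $\sqrt{\log\theta}$ standard errors. For a polytope, Hoffman's bound makes such a margin unnecessary.*

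## 5 Implications for Static and Data-Driven Formulations

We now compare $Z$ with the bounds of DLS. Their program $Z^D$ maximizes $\sum_{t,i}r_i^t\underline a_i(p_i^t)p_i^t$ over prices fixed in advance. It requires the mean occupancy to be at most $C$ under the upper demand band $\bar a$ and every admissible service-time tail. The program $Z^{DD}$ sets each service time to $\tau_i^{\max}$.

**Proposition 3.** *Under the hypotheses of Theorem 1 of DLS, $Z\ge Z^{DD}$. Among such instances, there are some with $Z\ge(2T/9)Z^{DD}$, and some in which $Z/Z^D$ is arbitrarily large.*

*Proof.* Prices that are feasible for $Z^{DD}$ give the feasible constant plan $x_i^t=r_i^t\underline a_i(p_i^t)$, and $g_i^t(x_i^t)\ge p_i^tx_i^t$. This proves the first claim.

Next take one product with $r_1^t=c_1=C=1$ and known demand $1-p$ on $[0,1]$. Let $\tau_1^{\max}=T$ and $\beta_1(k)=1/T$ for $1\le k<T$. The last constraint of $Z^{DD}$ limits total sales to 1, so $Z^{DD}\le1$. The plan $x_1^t=1/3$ is feasible and earns $2T/9$.

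Finally, take $n=T=\tau_1^{\max}=C=r_1^1=1$ and $c_1=2M$, where $M$ is a positive integer. Let $\bar a(p)=1-p$ and $\underline a(p)=(1-p)/M$ on $[0,1]$. The capacity constraint forces $1-p\le1/(2M)$, so $Z^D=Z^{DD}\le1/(2M^2)$. On the other hand, $Z=g_1^1(1/(2M))=1/(4M)$. □

**Remark 3.** *In the last example, posting the price $1/2$ until capacity runs out already attains $Z$ asymptotically. This policy uses no history, randomization or early closing. The upper bound $Z^D$ in Theorem 1 of DLS, as stated in their accepted manuscript, is therefore false in general. Their argument treats the mean price of a policy as the same under $\underline a$ and $\bar a$, although the law of the state differs. Proposition 1 above replaces that bound.*

For data-driven sets, a single nominal program approximates $Z$ within a factor that depends only on the Wasserstein radii.

**Corollary 1.** *Suppose that $b^\circ\in\mathcal B$, and that $\sum_k|b_i(k)-b_i^\circ(k)|\le\Gamma_i$ for all $b\in\mathcal B$ and all $i$. Let $\Gamma=\sum_i\Gamma_i$ and $Z^\circ=Z(\{b^\circ\})$. Then*
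$$Z^\circ/(1+\Gamma)\le Z\le Z^\circ .$$
*Prices and quotas fixed in advance guarantee a revenue of at least $\theta Z^\circ/(1+\Gamma)-O(\sqrt\theta)$.*

*Proof.* The upper bound follows from $b^\circ\in\mathcal B$. Let $x$ be optimal for $b^\circ$. Since $c_ix_i^s\le C$ for all $i$ and $s$, we have $L_t(x,b)\le(1+\Gamma)C$ on $\mathcal B$. So $x/(1+\Gamma)$ is a feasible constant plan. Also $g_i^t(\lambda u)\ge\lambda g_i^t(u)$ for $\lambda\in[0,1]$. Apply Proposition 2 with $m=\lceil\sqrt\theta\rceil$. □

## 6 Conclusion and Future Research

For a fixed horizon and a demand ambiguity set with a smallest member, we have identified the limit of the scaled maximin revenue for every closed service-time ambiguity set. We have also found the sharp worst-case rate of convergence for sets with a greatest element, for polytopes and for convex sets.

The constants in these rates depend on the instance, including the horizon, and we do not claim that (1) can be solved efficiently in general. Natural next questions are efficient algorithms for structured sets, horizons that grow with $\theta$, and demand ambiguity sets with no smallest member.
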